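# ON THE LINEAR CONVERGENCE OF PRP-TYPE PROJECTION METHODS UNDER AN ERROR BOUND AND A MINTY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou and Li [Pac. J. Optim., 14 (2018) 723–737] stated that a class of derivative-free projection methods converges Q-linearly for Lipschitz monotone equations whose generalized Jacobian at the solution is nonsingular. They asked what happens under a local error bound, and without monotonicity. We replace monotonicity by a Minty condition at every solution. If the function is locally Hölder continuous and has a local error bound with the same exponent, we prove that a weighted error of the unmodified methods converges Q-linearly, so that the iterates converge R-linearly. No bound on the ratio of the direction to the residual is needed. For locally Lipschitz functions, the weight disappears if the first trial stepsize is rescaled. It also disappears for the unmodified methods if, in addition, the function is monotone and has a nonsingular derivative at the solution. In general the weight cannot be dropped: a planar example shows that the theorem of Zhou and Li is false as stated.

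**Key words:** *nonlinear equations; projection method; local error bound; Minty condition; linear convergence*

**Mathematics Subject Classification:** *90C30, 65K05*

## 1 Introduction

This paper concerns the convergence rate of hyperplane projection methods for large systems of nonlinear equations. The technique was developed for monotone equations by Solodov and Svaiter [11]. Li and Li [9] combined it with a spectral gradient (SG) direction and with two directions of Polak–Ribière–Polyak type (MPRP and TPRP). Zhou and Li [15] equipped these methods with a new line search. Their main result [15, Theorem 3.9] asserts Q-linear convergence of the MPRP-based method when the function is monotone and Lipschitz and its generalized Jacobian at the solution is nonsingular. They left open the rate under a local error bound and the extension to nonmonotone equations.

Linear rates are known for many related methods; see Sun and Liu [13] and the unified analysis of Ou and Li [10]. The framework of Jin, Wang and Deng [6] treats Lipschitz monotone equations under a local error bound, and requires that the search direction satisfy

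$$\|d_k\|\le C\|F(x_k)\|. \tag{1.1}$$

Kimiaei, Shabani and Breuß [7] recently obtained sublinear and linear rates for a wide family of conjugate gradient directions, enforcing (1.1) by rescaling and using an angle safeguard. For extragradient methods, whose directions have no memory, sublinear rates under Hölder continuity are given in [4, 14].

The directions of [9] have no such safeguard. In [15], inequality (1.1) is deduced from local strong monotonicity, which [15, Lemma 3.7] infers from nonsingularity. That lemma fails for the rotation $F(u,v)=(-v,u)$. We therefore work without (1.1), and prove the following.

- Under a Minty condition, local Hölder continuity and a local error bound with the same exponent, a weighted error converges Q-linearly and the iterates converge R-linearly (Theorem 3.4). Solutions need not be isolated. This answers the first question of [15], and the second within the Minty class.
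- In the locally Lipschitz case, the error itself converges Q-linearly if the first trial stepsize is rescaled (Theorem 3.7). No rescaling is needed at an isolated solution of a monotone equation that satisfies a further condition, weaker than both differentiability and strong monotonicity (Theorem 3.8).
- Under the hypotheses of [15], the MPRP-based method can fail to converge Q-linearly whenever its line search parameters satisfy $1/2<\rho<1$ and $0<\sigma\le1/\sqrt2$ (Theorem 4.1).

Section 2 describes the methods, Section 3 contains the convergence theory, and Section 4 constructs the counterexample. Section 5 concludes.

## 2 Algorithm and Line Search

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous, and suppose that the solution set $S$ of $F(x)=0$ is nonempty. We write

$$F_k:=F(x_k),\quad y_k:=F_{k+1}-F_k,\quad s_k:=x_{k+1}-x_k,\quad t_k:=\|d_k\|/\|F_k\|.$$

The algorithm of [15] is as follows.

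**Algorithm 2.1.** Take $x_0\in\mathbb R^n$, $\beta>0$, $\sigma>0$ and $\rho\in(0,1)$. For $k=0,1,\dots$, do the following.

*Step 1.* Form a direction $d_k$.

*Step 2.* Let $\alpha_k$ be the largest $\alpha\in\{\beta,\beta\rho,\beta\rho^2,\dots\}$ with

$$-\langle F(x_k+\alpha d_k),d_k\rangle\ge\sigma\|F(x_k+\alpha d_k)\|\,\|F_k\|. \tag{2.1}$$

*Step 3.* Put $z_k:=x_k+\alpha_kd_k$ and

$$x_{k+1}:=x_k-\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}F(z_k).$$

The algorithm stops if $x_k$ or $z_k$ is a solution. Our convergence statements concern runs that do not stop. In place of monotonicity we use the following Minty condition, as in [12].

**Assumption 2.2.** $\langle F(x),x-\bar x\rangle\ge0$ for all $x\in\mathbb R^n$ and $\bar x\in S$.

It holds for all monotone and pseudomonotone functions. Of the directions we require the following.

**Assumption 2.3.** There are constants $c>\sigma$ and $A,B>0$ such that, for all $k$,

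$$\langle F_k,d_k\rangle\le-c\|F_k\|^2,\qquad t_0\le A,\qquad t_{k+1}\le A+B\frac{\|y_k\|}{\|F_k\|}t_k. \tag{2.2}$$

In particular $t_k\ge c$. The SG-like direction $d_k=-\delta_kF_k$, with $\sigma<\delta_{\min}\le\delta_k\le\delta_{\max}$, satisfies (2.2). The MPRP and TPRP directions are defined by $d_0=-F_0$ and, respectively,

$$d_{k+1}=-F_{k+1}+\frac{\langle F_{k+1},y_k\rangle d_k-\langle F_{k+1},d_k\rangle y_k}{\|F_k\|^2}, \tag{2.3}$$

$$d_{k+1}=-F_{k+1}+\frac{\langle F_{k+1},y_k\rangle}{\|F_k\|^2}\Big(d_k-\frac{\langle F_{k+1},d_k\rangle}{\|F_{k+1}\|^2}F_{k+1}\Big). \tag{2.4}$$

They are used with $\sigma<1$. Both satisfy $\langle F_k,d_k\rangle=-\|F_k\|^2$, and (2.2) holds with $c=A=B=1$. For (2.3), note that the skew matrix $d_ky_k^T-y_kd_k^T$ has norm at most $\|d_k\|\|y_k\|$.

The next lemma collects basic facts; (2.5) is from [11] and (2.6) is from [15].

**Lemma 2.4.** *Let Assumptions 2.2 and 2.3 hold. Then, for all $\bar x\in S$,*

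$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\|s_k\|^2, \tag{2.5}$$

$$\sigma\alpha_k\|F_k\|\le\|s_k\|=\alpha_k\frac{-\langle F(z_k),d_k\rangle}{\|F(z_k)\|}\le\alpha_k\|d_k\|. \tag{2.6}$$

*Moreover, with $\kappa:=(c-\sigma)/2$, condition (2.1) holds whenever*

$$\|F(x_k+\alpha d_k)-F_k\|\le\kappa\|F_k\|/t_k. \tag{2.7}$$

*Proof.* The point $x_{k+1}$ is the projection of $x_k$ onto the half-space $\{x:\langle F(z_k),x-z_k\rangle\le0\}$, which contains $S$. This gives (2.5). Step 3 and (2.1) give (2.6). Under (2.7), the left side of (2.1) is at least $(c-\kappa)\|F_k\|^2$. Since $t_k>\sigma$, the right side is at most $(\sigma+\kappa)\|F_k\|^2$. These two bounds are equal. □

By (2.7) and continuity, the line search terminates.

## 3 Global and Linear Convergence

Assumptions 2.2 and 2.3 are in force in this section. We begin with global convergence, for which the argument of [9, 15] needs only continuity.

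**Theorem 3.1.** *The sequence $\{x_k\}$ generated by Algorithm 2.1 converges to some $x^*\in S$.*

*Proof.* By (2.5), $\{x_k\}$ is bounded and $s_k\to0$. Hence $y_k\to0$. Suppose that $\inf_k\|F_k\|>0$. Then (2.2) gives $t_{k+1}\le A+t_k/2$ for large $k$, so $\{t_k\}$ and $\{d_k\}$ are bounded. As $F$ is uniformly continuous on bounded sets, (2.7) yields $\inf_k\alpha_k>0$. By (2.6), this contradicts $s_k\to0$. Thus some cluster point $x^*$ lies in $S$, and (2.5) with $\bar x=x^*$ gives $x_k\to x^*$. □

For the rate we use local conditions at this limit.

**Assumption 3.2.** There are $L,\mu>0$, $\nu\in(0,1]$ and $\gamma\ge\nu$ such that, for all $x,x'$ near $x^*$,

$$\|F(x)-F(x')\|\le L\|x-x'\|^\nu, \tag{3.1}$$

$$\|F(x)\|\ge\mu\operatorname{dist}(x,S)^\gamma. \tag{3.2}$$

The hypotheses of [15] imply this with $\gamma=\nu=1$. Indeed, a locally Lipschitz map with nonsingular generalized Jacobian has a Lipschitz local inverse [3, Theorem 7.1.1]. Another example, with $\gamma=\nu$, is $F(x)=g(x)\|Qx\|^{\nu-1}Qx$, where $Q$ is a positive semidefinite matrix and $g>0$ is locally Lipschitz. This function satisfies Assumption 2.2, but it need not be monotone or Lipschitz, and its zeros need not be isolated.

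Define

$$w_k:=\max\Big\{1,\frac{t_k}{2A}\Big\},\quad p_k:=\frac{\|s_k\|}{\|F_k\|^{1/\nu}},\quad p:=\min\Big\{(4BL)^{-1/\nu},\ \sigma\beta,\ \frac{\sigma\rho}{4A}\Big(\frac{\kappa}{4AL}\Big)^{1/\nu}\Big\}.$$

The following lemma replaces (1.1). It says that every short step at least halves $w_k$, while $w_k$ can grow only through a long step. The accounting resembles the count of unsuccessful iterations in trust-region methods [2].

**Lemma 3.3.** *If (3.1) holds near $x^*$, then for all large $k$,*

$$p_k^2\ge p^2\Big(1+\log_2\frac{w_{k+1}}{w_k}\Big). \tag{3.3}$$

*If (3.1) holds on $\mathbb R^n$ with $\nu=1$, then (3.3) holds for all $k\ge0$.*

*Proof.* Let $\ell_k:=(\kappa\|F_k\|/(Lt_k))^{1/\nu}$, which tends to zero. Take $k$ so large that $\|F_k\|^{1-1/\nu}\ge1$ and (3.1) is valid within distance $\max\{\ell_k,\|s_k\|\}$ of $x_k$. In the globally Lipschitz case every $k$ qualifies.

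By (2.7), each $\alpha\le\ell_k/\|d_k\|$ satisfies (2.1). Hence $\alpha_k\ge\min\{\beta,\rho\ell_k/\|d_k\|\}$, and (2.6) gives

$$p_k\ge\sigma\min\Big\{\beta,\ \frac{\rho}{t_k}\Big(\frac{\kappa}{Lt_k}\Big)^{1/\nu}\Big\}. \tag{3.4}$$

Put $v:=p_k/p$. From (2.2) and (3.1) we get $t_{k+1}\le A+BLp_k^\nu t_k\le A+v^\nu t_k/4$. Therefore

$$w_{k+1}\le\max\{1,\ v^\nu w_k/2\}.$$

If $v<1$, then (3.4) forces $t_k>4A$, that is, $w_k>2$. Thus $w_{k+1}\le w_k/2$, and the right side of (3.3) is nonpositive. If $v\ge1$, then $w_{k+1}\le vw_k$, and (3.3) follows from $1+\log_2v\le v^2$. □

We can now prove the main convergence theorem.

**Theorem 3.4.** *Let $\{x_k\}$ be generated by Algorithm 2.1, and let Assumptions 2.2, 2.3 and 3.2 hold.*

(i) *If $\gamma=\nu$ and $\omega:=\mu^{2/\nu}p^2/8$, then for all large $k$,*

$$w_{k+1}^{\omega}\|x_{k+1}-x^*\|\le2^{-\omega}\,w_k^{\omega}\|x_k-x^*\|. \tag{3.5}$$

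*In particular, $\|x_k-x^*\|=O(2^{-\omega k})$.*

(ii) *If $\gamma>\nu$, then $\|x_k-x^*\|=O\big(k^{-\nu/(2\gamma-2\nu)}\big)$.*

*Proof.* Put $e_k:=\|x_k-x^*\|$. If $\bar x$ is a point of $S$ nearest to $x_k$, then (2.5) gives $\|x^*-\bar x\|\le\|x_k-\bar x\|$. Hence $e_k\le2\operatorname{dist}(x_k,S)$, a standard property of Fejér monotone sequences [1, Chapter 5]. With $C:=(2^{-\gamma}\mu)^{2/\nu}$, it follows from (2.5) and (3.2) that, for large $k$,

$$e_{k+1}^2\le e_k^2-Cp_k^2e_k^{2\gamma/\nu}. \tag{3.6}$$

If $\gamma=\nu$, then $\omega=Cp^2/2$. By (3.6) and (3.3),

$$e_{k+1}\le2^{-Cp_k^2/2}e_k\le2^{-\omega}(w_k/w_{k+1})^\omega e_k.$$

Since $w_k\ge1$, this proves (i).

If $q:=\gamma/\nu-1>0$, then (3.6) and the inequality $(1-u)^{-q}\ge1+qu$ for $0\le u<1$ give $e_{k+1}^{-2q}\ge e_k^{-2q}+qCp_k^2$. Summing from a fixed large index $k_0$ and using (3.3), we obtain

$$e_k^{-2q}\ge qCp^2(k-k_0-\log_2w_{k_0}).$$

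This proves (ii). □

For globally Lipschitz functions the bounds hold from the first iteration.

**Corollary 3.5.** *Let Assumptions 2.2 and 2.3 hold, and let $F$ be $L$-Lipschitz on $\mathbb R^n$. Then, for $N\ge1$,*

$$\min_{k<N}\|F_k\|\le\frac{\operatorname{dist}(x_0,S)}{p\sqrt N}.$$

*If also $\|F_k\|\ge\mu\operatorname{dist}(x_k,S)$ for $k<N$, then*

$$\operatorname{dist}(x_N,S)\le\exp(-\mu^2p^2N/2)\operatorname{dist}(x_0,S).$$

*For the MPRP and TPRP directions, $p=\sigma\min\{\beta,\rho(1-\sigma)/(32L)\}$.*

*Proof.* Since $w_0=1$, Lemma 3.3 gives $\sum_{k<N}p_k^2\ge p^2N$. By (2.5),

$$\operatorname{dist}(x_{k+1},S)^2\le\operatorname{dist}(x_k,S)^2-p_k^2\|F_k\|^2.$$

Summation gives the first claim. Under the error bound, the right side is at most $\exp(-\mu^2p_k^2)\operatorname{dist}(x_k,S)^2$, which gives the second. □

**Remark 3.6.** For Lipschitz $F$, an error bound is also necessary for a linear rate that is uniform in the starting point. By (2.2) and (2.6),

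$$t_{k+1}\le A+BL\beta t_k^2,\qquad\|F_{k+1}\|\le(1+L\beta t_k)\|F_k\|.$$

Hence the points produced in $N$ iterations lie within $C_N\|F_0\|$ of $x_0$, where $C_N$ does not depend on $x_0$. If $N$ iterations halve the distance to $S$ from every $x_0$ in some set, then $\operatorname{dist}(x_0,S)\le2C_N\|F(x_0)\|$ on that set.

We next give two situations in which the weight in (3.5) can be dropped. The first uses a trial stepsize of the kind employed by Grippo and Lucidi [5] in unconstrained minimization.

**Theorem 3.7.** *Let Assumptions 2.2 and 2.3 hold, let $F$ be locally Lipschitz, and replace $\beta$ by $\beta/t_k^2$ in Step 2. Then $x_k$ converges to some $x^*\in S$. If (3.2) holds near $x^*$ with $\gamma=1$, there is $r\in(0,1)$ such that*

$$\|x_{k+1}-x^*\|\le r\|x_k-x^*\|\quad\text{for all }k. \tag{3.7}$$

*Proof.* Lemma 2.4 remains valid. Every trial point is within $\beta\|F_k\|/t_k\le\beta\|F_k\|/c$ of $x_k$. So all iterates and trial points lie in a ball, on which $F$ has a Lipschitz constant $L$. By (2.6), $\|y_k\|\le L\beta\|F_k\|/t_k$, and (2.2) gives $t_k\le A+BL\beta$ for all $k$.

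Now (2.7) gives $\inf_k\alpha_k>0$, so $\|s_k\|/\|F_k\|$ is bounded away from zero. Thus $F_k\to0$, and (2.5) gives convergence to a solution. Under the error bound, (3.6) with $\gamma=\nu=1$ proves (3.7) for large $k$. The finitely many remaining ratios are less than one by (2.5). □

The second situation concerns the unmodified methods. Suppose that, for some skew-symmetric matrix $K$ and some constant $C$,

$$\|F(x)-K(x-x^*)\|^2\le C\langle F(x),x-x^*\rangle+o(\|x-x^*\|^2)\quad\text{as }x\to x^*. \tag{3.8}$$

If $F$ is monotone and differentiable at $x^*$, this holds with $K$ the skew part of $F'(x^*)$, because the symmetric part $\Sigma$ satisfies $\|\Sigma v\|^2\le\|\Sigma\|\langle\Sigma v,v\rangle$. It holds with $K=0$ if $F$ is cocoercive near $x^*$, in particular if $F$ is Lipschitz and strongly monotone there. It also holds for sums of maps of these two kinds.

**Theorem 3.8.** *Let $F$ be monotone. Suppose that, near a solution $x^*$, $F$ is Lipschitz and satisfies (3.8) and $\|F(x)\|\ge\mu\|x-x^*\|$ for some $\mu>0$. Then Algorithm 2.1 with the SG-like, MPRP or TPRP direction satisfies (3.7) for some $r\in(0,1)$.*

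*Proof.* Take $x^*=0$. The set $S$ is convex and $0$ is isolated in it, so $S=\{0\}$. By (3.4) and (3.6), it suffices to show that $\{t_k\}$ is bounded. This is clear for the SG-like direction, so we consider the other two.

We first note that $F(v_l)\to0$ implies $v_l\to0$. For bounded sequences this follows from continuity. Otherwise we may suppose that $\|v_l\|\to\infty$ and $v_l/\|v_l\|\to\bar v$. Monotonicity then gives $\langle F(x),\bar v\rangle\le0$, and hence $\langle F(x),x-\bar v\rangle\ge0$, for all $x$. Taking $x=\bar v-tF(\bar v)$ and letting $t\downarrow0$ shows that the unit vector $\bar v$ lies in $S$, which is impossible.

For large $j$, (2.5) gives $\|y_j\|\le L\|x_j\|\le(L/\mu)\|F_j\|$. Hence $t_{j+1}\le Dt_j$ with $D:=1+L/\mu$. Monotonicity gives $-\langle F(z_j),d_j\rangle\le\|F_j\|^2$. Together with (2.2) and (2.6), this yields

$$(t_{j+1}-1)\|F(z_j)\|\le L\alpha_jt_j\|F_j\|=L\|z_j-x_j\|. \tag{3.9}$$

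Suppose that $\{t_k\}$ is unbounded. Let $k\to\infty$ through indices with $t_{k+2}=\max_{i\le k+2}t_i$, and let $j\in\{k,k+1\}$. Then $t_j\to\infty$ and $1/D\le t_{j+1}/t_j\le D$. By (3.9), $F(z_j)\to0$, so $z_j\to0$. The error bound at $z_j$ and (3.9) now give $\|z_j\|=o(\|x_j\|)$. Consequently

$$d_j/\|d_j\|+x_j/\|x_j\|\to0.$$

Since $\langle F_j,d_j\rangle=-\|F_j\|\|d_j\|/t_j$, we get $\langle F_j,x_j\rangle=o(\|x_j\|^2)$. By (3.8), $F_j=Kx_j+o(\|x_j\|)$.

Pass to a subsequence along which $t_{k+1}/t_k$ converges and

$$\frac{x_k}{\|x_k\|}\to v,\qquad\frac{x_{k+1}}{\|x_{k+1}\|}\to u,\qquad\frac{\|x_{k+1}\|}{\|x_k\|}\to\vartheta\in[0,1].$$

The error bound shows that $Ku\ne0$ and $Kv\ne0$. Put $s:=\vartheta u-v$, $\chi:=\langle u,v\rangle$, $\xi:=\langle Ku,v\rangle$ and $b:=\langle Ku,Ks\rangle$. Note that $y_k/\|x_k\|\to Ks$. We divide (2.3) or (2.4) by $t_k\|F_{k+1}\|$ and pass to the limit.

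Case (i): MPRP. We obtain $\lambda u=bv-\xi Ks$ for some $\lambda>0$. Inner products with $u$ and $v$ give $\lambda=b\chi-\xi^2$ and $\lambda\chi=b-\vartheta\xi^2$. Hence

$$\lambda(1-\chi^2)=-\xi^2(1-\vartheta\chi)\le0.$$

Thus $\chi=\pm1$, $v=\chi u$ and $\xi=0$. Then $\lambda=(\vartheta\chi-1)\|Ku\|^2\le0$, a contradiction.

Case (ii): TPRP. We obtain $\lambda u=b(v-\xi Ku/\|Ku\|^2)$ for some $\lambda>0$. So $\lambda=b\chi$ and $v=\chi u+\xi Ku/\|Ku\|^2$. As $K$ is skew, this gives $b=(\vartheta-\chi)\|Ku\|^2$. The identity $\langle s_k,x_{k+1}-z_k\rangle=0$ gives $\vartheta(\vartheta-\chi)=0$ in the limit. Hence $\lambda=-(\vartheta-\chi)^2\|Ku\|^2\le0$, again a contradiction. □

## 4 A Counterexample

We now show that neither the weight in (3.5) nor hypothesis (3.8) can be omitted, even under all the assumptions of [15, Theorem 3.9].

**Theorem 4.1.** *Let $\beta>0$, $\rho\in(1/2,1)$ and $\sigma\in(0,1/\sqrt2]$. There exist a monotone Lipschitz function $F:\mathbb R^2\to\mathbb R^2$ and a point $x_0$ with the following properties. The function is piecewise linear near $0$, $F(0)=0$, and every element of Clarke's generalized Jacobian $\partial F(0)$ is nonsingular. Algorithm 2.1 with the MPRP direction generates a sequence $x_k\to0$ with*

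$$\limsup_{k\to\infty}\frac{\|x_{k+1}\|}{\|x_k\|}=1.$$

We first construct an orbit for a model map $P$, working backwards in time. We then alter $P$ away from the origin so that this orbit is reached from $d_0=-F_0$.

Identify $\mathbb R^2$ with $\mathbb C$. Choose $\phi\in(0,\pi/4)$ so that $c_0:=\cos2\phi$ satisfies $1+c_0^2=1/\rho$. Put $a:=\tan\phi$ and $\lambda:=a+1/a$, and define

$$P(u+iv):=a^2u-2a|v|+iv,\qquad\text{so that}\quad P^{-1}(u+iv)=\frac{u+2a|v|}{a^2}+iv.$$

The set $\partial P(0)$ consists of the nonsingular matrices $\begin{pmatrix}a^2&2at\\0&1\end{pmatrix}$, $|t|\le1$. Their symmetric parts have eigenvalues in $[0,2]$. Hence

$$0\le\langle P(x)-P(x'),x-x'\rangle\le2|x-x'|^2. \tag{4.1}$$

Also,

$$\langle P(x),x\rangle=(au-|v|)^2\quad\text{for }x=u+iv. \tag{4.2}$$

The orbit will stay close to the rays $\arg x=\pm\phi$, on which (4.2) vanishes. For $x=e^{i(\phi+\delta)}$ with $\delta$ small,

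$$m(\delta):=\frac{P(x)}{x}=i\big(a+(1+a^2)e^{-i\delta}\sin\delta\big)=ia(1+\lambda\delta)+O(\delta^2).$$

Write $1/m=H-iU$ with $H$ and $U$ real. Then $H(\delta)=O(\delta^2)$ and $aU(\delta)=1-\lambda\delta+O(\delta^2)$.

In the plane, an MPRP direction has the form $d_k=(-1+i\tau_k)F_k$ with $\tau_k$ real. By the identity $\langle g,y\rangle d-\langle g,d\rangle y=\operatorname{Im}(\bar yd)\,ig$, formula (2.3) becomes

$$\tau_{k+1}=(\operatorname{Re}\chi-1)\tau_k+\operatorname{Im}\chi,\qquad\chi:=F_{k+1}/F_k. \tag{4.3}$$

A *state* is a triple $(\delta,\xi,\alpha)$ with $\alpha\in\{\beta\rho,\beta\rho^2,\dots\}$. It represents the pair

$$x=e^{i(\phi+\delta)},\qquad d=(-1+i\tau)P(x),\qquad\text{where }\alpha\tau=U(\delta)-\xi,$$

and all pairs obtained from it by positive scaling and complex conjugation. The iteration for $P$ commutes with these operations. With $\epsilon:=\alpha-H(\delta)$, we have

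$$z:=x+\alpha d=-(\epsilon+i\xi)P(x). \tag{4.4}$$

We call this state a *predecessor* of $(\delta',\xi',\alpha')$ if the following hold for the map $P$:

- $z\ne0$, and $\alpha$ satisfies (2.1);
- the previous trial point $\tilde z:=x+\alpha d/\rho$ satisfies $\langle P(\tilde z),d\rangle>0$, and $|z|,|\tilde z|\le|x|$;
- the resulting iterate and direction are represented by $(\delta',\xi',\alpha')$.

By monotonicity, the second condition makes the line search reject all trial stepsizes larger than $\alpha$.

The next lemma supplies three kinds of steps. In forward time, the first lengthens the direction relative to the residual, the second adjusts the angle $\delta$, and the third makes almost no progress.

**Lemma 4.2.** *There are constants $M,M_1>1$ with the following property. Let $(\delta',\xi',\alpha')$ be a state with $\alpha'$ sufficiently small, $|\delta'|\le(\alpha')^{5/9}$ and $\alpha'/M\le\xi'\le M\alpha'$. Then it has a predecessor $(\delta,\xi,\alpha)$ with $\alpha/M\le\xi\le M\alpha$ of each of the following types.*

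(i) *$\alpha=\alpha'/\rho$ and $|\delta|\le\alpha^{3/5}$, provided that $|\delta'|\le(\alpha')^{3/5}$.*

(ii) *$\alpha=\alpha'$ and $\alpha/M_1\le\delta-\delta'\le M_1\alpha$.*

(iii) *$\alpha=\beta\rho^{11j}$ and $|\delta|\le\alpha^{3/5}$, provided that $\alpha'=\beta\rho^{7j}$ and $|\delta'-\eta_j|\le M_1\alpha'$, where $\eta_j:=\rho^{4j}/\lambda$.*

*A step of type* (iii) *multiplies the norm of the iterate by $1+o(1)$ as $j\to\infty$.*

*Proof.* Let $\theta:=\phi+\delta$. Let $\theta':=-\phi-\delta'$ for types (i) and (ii), and $\theta':=\phi+\delta'$ for type (iii). We first choose $\xi$, as a function of $\delta$, so that the new iterate has argument $\theta'$. We then choose $\delta$ so that the new direction is the required one.

Set $\psi_0:=\pi/2-\phi$, $\phi$ and $\phi-\pi/2$ for the three types, respectively. Then $P^{-1}(e^{i\psi_0})$ is a positive multiple of $3+ia$, $1+2a^2+ia^3$ and $3-ia$, respectively. Its argument therefore lies in $(-\phi,\phi)$, while $-P(e^{i\phi})$ has argument $\phi-\pi/2$. So, for $(\delta,\psi)$ near $(0,\psi_0)$, the smooth function

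$$\zeta:=-P^{-1}(e^{i\psi})/P(x)$$

has positive real and imaginary parts. Put $\xi:=\epsilon\operatorname{Im}\zeta/\operatorname{Re}\zeta$. By (4.4), $z=\epsilon P^{-1}(e^{i\psi})/\operatorname{Re}\zeta$. For $\epsilon>0$, $P(z)$ is thus a positive multiple of $e^{i\psi}$, and the new iterate is

$$x'=x-\ell e^{i\psi},\qquad\ell:=\langle e^{i\psi},x-z\rangle.$$

Regard $\epsilon$ for the moment as an independent variable in these formulas. At $\epsilon=0$,

$$\operatorname{Im}(e^{-i\theta'}x')=\sin(\theta-\psi)\cos(\psi-\theta').$$

For $\delta=\delta'=0$, this has a simple zero at $\psi=\psi_0$. The implicit function theorem gives smooth real functions $\psi$ and $r$ of $(\delta,\delta',\epsilon)$, defined near the origin, such that $x'=re^{i\theta'}$. At $\epsilon=0$, $\psi$ equals $\theta'+\pi/2$, $\theta$ and $\theta'-\pi/2$, respectively.

Now restore $\epsilon=\alpha-H(\delta)$, and let $\delta$ range over the interval specified for the type. All estimates below are uniform as $\alpha'\to0$. Since $\delta^2=o(\alpha)$, we have $\epsilon=\alpha(1+o(1))$. Hence $\alpha/M\le\xi\le M\alpha$ for a constant $M$ depending only on $\rho$. We set $M_1:=2M\lambda/a$. For types (i) and (iii),

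$$r=\cos(\theta-\theta')+O(\alpha),\qquad\ell=|\sin(\theta-\theta')|+O(\alpha). \tag{4.5}$$

For type (iii) we have used $\theta'-\theta=\eta_j(1+o(1))>0$; this also proves the last assertion of the lemma. For type (ii), the identity $\langle e^{i\psi},x'\rangle=\langle e^{i\psi},z\rangle$ and (4.4) give

$$c_0r=a\xi+o(\alpha),\qquad\ell=1+o(1). \tag{4.6}$$

In all three cases $r>0$ and $\ell/\alpha\to\infty$. Condition (2.1) reads $\ell\ge\sigma\alpha|P(x)|$, so it holds. Moreover, $z=O(\alpha)$, $\alpha d\to-e^{i\phi}$ and $\tilde z\to-c_0^2e^{i\phi}$. By (4.2), $\alpha\langle P(\tilde z),d\rangle\to4c_0^2\sin^2\phi>0$. Thus the first two conditions for a predecessor hold.

By (4.3), the third condition is $E(\delta)=0$, where $\chi=P(x')/P(x)$ and

$$E(\delta):=\mp\big[(\operatorname{Re}\chi-1)(U(\delta)-\xi)+\alpha\operatorname{Im}\chi\big]-\frac{\alpha}{\alpha'}\big(U(\delta')-\xi'\big).$$

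The minus sign applies to types (i) and (ii), because conjugation reverses the sign of $\tau$. For these two types $\chi=re^{i(\theta'-\theta)}\overline{m(\delta')}/m(\delta)$. For type (iii) the same formula holds without the conjugation. As $E$ is continuous, it remains to show that it changes sign.

Case (i). By (4.5),

$$\operatorname{Re}\chi=-\cos^2(2\phi+\delta+\delta')\big(1+\lambda(\delta'-\delta)\big)+O(\alpha).$$

Since $\alpha/\alpha'=1+c_0^2$, the constant terms in $E$ cancel, and

$$aE=(b_1-b_2)\delta'-(b_1+b_2)\delta+O(\alpha),\qquad b_1:=\lambda(1+2c_0^2),\quad b_2:=\sin4\phi.$$

Here $|b_1-b_2|<b_1+b_2$ and $|\delta'|\le\alpha^{3/5}$. So $E$ has opposite signs at $\delta=\pm\alpha^{3/5}$.

Case (ii). By (4.6), $\chi=O(\alpha)$ and $\operatorname{Re}\chi=-a\xi+o(\alpha)$. Hence

$$E=U(\delta)-U(\delta')+\xi'+o(\alpha)=\xi'-\frac\lambda a(\delta-\delta')+o(\alpha).$$

This is positive at $\delta=\delta'+\alpha/M_1$ and negative at $\delta=\delta'+M_1\alpha$.

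Case (iii). Here $\delta,\delta'=O(\eta_j)$, $\alpha=o(\eta_j^2)$ and $\alpha/\alpha'=\lambda\eta_j$. By (4.5), $\chi=1+(\lambda+i)(\delta'-\delta)+O(\eta_j^2)$. Hence

$$aE=\lambda(\delta'-\delta-\eta_j)+O(\eta_j^2)=-\lambda\delta+O(\rho^{7j}).$$

Since $\alpha^{3/5}=\beta^{3/5}\rho^{33j/5}$ and $33/5<7$, $E$ has opposite signs at $\delta=\pm\alpha^{3/5}$. □

**Lemma 4.3.** *Let $\Omega_j$ be the set of states with $\alpha=\beta\rho^{7j}$, $|\delta|\le\alpha^{3/5}$ and $\alpha/M\le\xi\le M\alpha$. For every large $j_0$, there is an infinite sequence of states, each a predecessor of the next, which starts in $\Omega_{j_0}$ and contains a step of type* (iii) *for every $j>j_0$.*

*Proof.* For large $j$ and $\alpha=\beta\rho^{7j}$, we have $\alpha^{3/5}<\eta_j$ and $\eta_j+M_1\alpha<\alpha^{5/9}$, because $35/9<4<21/5$.

Starting from any state in $\Omega_j$, take predecessors of type (ii) until $\delta\ge\eta_j$ for the first time. The number of these steps is bounded in terms of $j$, and at the end $|\delta-\eta_j|\le M_1\alpha$. Next take one predecessor of type (iii), and then $4j+7$ predecessors of type (i). The resulting state lies in $\Omega_{j-1}$.

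Repeating this gives, for every $J>j_0$, a finite chain from $\Omega_{j_0}$ to $\Omega_J$. By compactness and a diagonal argument, there is a sequence $J\to\infty$ along which each block from $\Omega_{j-1}$ to $\Omega_j$ has eventually constant length and convergent states. Consecutive states are linked by the formula for $\xi$, the equation $E=0$ and the non-strict inequalities of Lemma 4.2. These conditions pass to the limit, and they imply the predecessor relation. □

*Proof of Theorem 4.1.* Replacing $(F,\beta)$ by $(tF,\beta/t)$ with $t>0$ does not change the iterates. So we may assume that $\beta=1/25$. Take the sequence of Lemma 4.3 with $j_0$ large, and represent its first state by

$$\hat x=Re^{-i(\phi+\delta)},\qquad\hat d=(-1-iT)P(\hat x).$$

Here $T\ge1$ is fixed, and $R>0$ will be chosen small. The number $h:=P(\hat x)/|P(\hat x)|$ does not depend on $R$, and $-h$ is close to $\sin\phi+i\cos\phi$. As $a<1$, (4.2) gives $\langle P(-h),-h\rangle>0$. Hence, for small $R$,

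$$\langle P(\hat x-c_0^2h),-h\rangle>0. \tag{4.7}$$

Choose an integer $l\ge1$ with $b:=\rho^{-l}/(1+T^2)\in[1,2)$, and put $f:=b/\beta\ge25$. Prescribe $F:=P$ on the disc $\Delta:=\{|x|\le R\}$, and

$$\begin{aligned}
x_0&:=\hat x+\big(1+\tfrac b2(1-i)\big)h, & F(x_0)&:=fh,\\
z_0&:=\hat x+\big(1-\tfrac b2(1+i)\big)h, & F(z_0)&:=\tfrac12f(1-i)h,\\
x_1&:=\hat x+h, & F(x_1)&:=f(1+iT)h.
\end{aligned}$$

We claim that these data have a monotone Lipschitz extension. At $R=0$, consider the pairs $(0,x_1)$, $(0,x_0)$, $(0,z_0)$, $(x_1,x_0)$, $(x_1,z_0)$ and $(x_0,z_0)$. The quantity $\langle F(x)-F(x'),x-x'\rangle/f$ takes on them the values

$$1,\qquad1+\tfrac b2,\qquad\tfrac12,\qquad\tfrac12bT,\qquad\tfrac12b(1+T),\qquad\tfrac b2,$$

and each pair has $|x-x'|^2\le5$. By (4.1), the map $G:=F-P$ satisfies

$$\langle G(x)-G(x'),x-x'\rangle\ge\tfrac{25}2-10>2$$

on these pairs. For small $R$, the lower bound $2$ persists with $0$ replaced by any point of $\Delta$. Since $G=0$ on $\Delta$, the map $I-\varepsilon G$ is nonexpansive on $\Delta\cup\{x_0,z_0,x_1\}$ for some $\varepsilon>0$.

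By Kirszbraun's theorem [8], a nonexpansive map from a subset of $\mathbb R^2$ into $\mathbb R^2$ has a nonexpansive extension to $\mathbb R^2$. Let $N$ be such an extension of $I-\varepsilon G$. Then $G:=(I-N)/\varepsilon$ and $F:=P+G$ are monotone and Lipschitz, which proves the claim. As $F=P$ near $0$, we have $\partial F(0)=\partial P(0)$ and $S=\{0\}$.

Run the algorithm from $x_0$. The first trial point is $x_0-bh=z_0$. It is accepted because $\sigma\le1/\sqrt2$, and Step 3 gives $x_1$. By (4.3), $\tau_1=T$, so $d_1=-f(1+T^2)h$.

In the second iteration, the trial stepsize $\beta\rho^{l-1}$ gives the point $\hat x-c_0^2h$. Since $G$ is monotone and $G(\hat x)=0$, inequality (4.7) also holds with $F$ in place of $P$. So this stepsize and all larger ones are rejected. The stepsize $\beta\rho^l$ gives $\hat x$, and it is accepted because $F(\hat x)$ is a positive multiple of $-d_1$ and $|d_1|\ge|F_1|$. Step 3 gives $x_2=\hat x$. As $F_2/F_1$ is a real multiple of $1-iT$, (4.3) gives $\tau_2=-T$. Thus $d_2=\hat d$.

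From here on, the iterates and the points $z,\tilde z$ lie in $\Delta$, where $F=P$. Larger trial stepsizes are rejected by the monotonicity of $F$. The algorithm therefore follows the sequence of Lemma 4.3. By Theorem 3.1, $x_k\to0$. The ratios $\|x_{k+1}\|/\|x_k\|$ are at most one by (2.5), and they tend to one along the steps of type (iii). □

## 5 Conclusions

Under the Minty condition, the methods of [15] converge R-linearly whenever local Hölder continuity and a local error bound hold with the same exponent. The proof replaces the usual bound (1.1) on the directions by the telescoping inequality (3.3). For locally Lipschitz functions the convergence is Q-linear after a rescaling of the first trial stepsize, and without rescaling under the hypotheses of Theorem 3.8. Nonsingularity of the generalized Jacobian alone does not give Q-linear convergence of the unmodified MPRP-based method.

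The counterexample uses a specially chosen starting point, and it covers only the MPRP direction with $\rho>1/2$ and $\sigma\le1/\sqrt2$. We do not know whether the same failure occurs for other parameters, for the TPRP direction, or on a set of starting points of positive measure.
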